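\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Exact worst-case factors of Vanka-based Braess-Sarazin multigrid for Brinkman problems with grid-aligned permeability jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze multigrid with Vanka-based Braess-Sarazin relaxation for the two-dimensional Stokes-Darcy Brinkman equations with variable permeability. We use the marker and cell scheme on periodic grids and solve the Schur complement system of the relaxation exactly. The worst smoothing factor over all cellwise constant permeabilities is determined for every damping parameter. It is smallest, and equal to $1/3$, without damping. For undamped relaxation, we then determine the worst convergence factor of the symmetric two-grid cycle over all permeabilities that are constant on the cells of the coarsest grid, with jumps of any size and arrangement. This factor does not depend on the number of smoothing steps. With plain rediscretization it equals one, and the V-cycle can diverge on three or more levels. If each coarsening multiplies the viscosity by $3/2$ and the inverse permeability by $3/4$, it equals $1/3$, and the W-cycle converges with factor at most $1/2$ on any number of levels. Every other pair of multipliers gives a larger worst-case two-grid factor.
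\end{abstract}

\section{Introduction}

The Brinkman model describes open channels, porous material and nearly solid obstacles by one system of equations. The three regimes are distinguished by a coefficient that may change by many orders of magnitude between neighboring cells. We consider
\begin{subequations}\label{eq:model}
\begin{align}
-\epsilon^2\Delta u+\sigma u+\nabla p&=f,\\
\nabla\cdot u&=g,
\end{align}
\end{subequations}
on the unit square with periodic boundary conditions. Here $\epsilon^2>0$ is the viscosity, the \emph{drag} $\sigma>0$ is a scaled inverse permeability, and $g$ has mean zero.

For $\sigma\equiv1$ and the marker and cell (MAC) scheme, He \cite{He} introduced Vanka-based Braess-Sarazin relaxation (V-BSR). It inserts the additive smoother of \cite{GH}, a relative of Vanka's method \cite{Vanka}, into the relaxation of Braess and Sarazin \cite{BS}. With $r=h^2/\epsilon^2$, the local Fourier analysis (LFA) in \cite{He} gives the smoothing factor
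\begin{equation}\label{eq:He}
\max\Big\{1-\omega\frac{3+r}{4+r},\ \omega\frac{8+r}{6+r}-1\Big\}
\end{equation}
for the damping parameter $\omega$. Its minimum over $\omega$ is $7/25$ at $r=0$ and decreases with $r$. Thus a constant drag only helps. We ask what happens when the drag varies in space: how bad is the worst permeability field for V-BSR, and for the multigrid method built on it?

Multigrid theory that is uniform in a constant drag is available for finite elements \cite{Olshanskii,Takacs}. Chen \cite{Chen} analyzes V-cycles for Stokes and Darcy problems on the divergence-free subspace, a viewpoint that we also take, but his constants may depend on the permeability contrast. For heterogeneous Brinkman problems, Kanschat, Lazarov and Mao \cite{KLM} study geometric multigrid numerically. Bounds independent of the contrast have been proved for coarse spaces computed from local eigenvalue problems \cite{EGLW,Willems}, which need no alignment of the jumps with a coarse grid. LFA has been extended to jumping coefficients in \cite{KRGO}, where it predicts the rate for a given coefficient pattern. We know of no earlier contrast-independent convergence bound for \eqref{eq:model} with fixed geometric transfer operators.

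Our results concern V-BSR with exact solution of its Schur complement system, which is the version analyzed in \cite{He}. For the relaxation itself, we allow a different drag in every cell. The worst smoothing factor is given by \eqref{eq:He} with $(3+r)/(4+r)$ replaced by $(2+r)/(3+r)$, where $r$ is now a lower bound for $h^2\sigma/\epsilon^2$ (Theorem \ref{thm:smoothing}). Freezing the coefficient is therefore too optimistic, and over all fields the best damping parameter is exactly one.

For the cycles, we take $\omega=1$ and $\nu\ge1$ pre- and post-smoothing steps, and we assume that $\sigma$ is constant on each cell of the coarsest grid. We keep the transfer operators of \cite{He}, and rediscretize after multiplying the viscosity by $\beta$ and the drag by $\gamma$. The supremum of the two-grid convergence factor over all meshsizes and all such fields is exactly
\begin{equation}\label{eq:main}
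\rho^*(\beta,\gamma)=\max\Big\{1-\frac1\beta,\ \frac2\beta-1,\ 1-\frac1{2\gamma},\ \frac1\gamma-1\Big\},
\end{equation}
for every $\nu$ (Theorem \ref{thm:exact}). Plain rediscretization gives $\rho^*(1,1)=1$, and its V-cycle can diverge (Theorem \ref{thm:slit}). The unique minimum is $\rho^*(3/2,3/4)=1/3$. With this choice the W-cycle converges with factor at most $1/2$ (Theorem \ref{thm:upper}). No regularity or quasi-monotonicity assumption is made, so checkerboards and thin channels are included.

Scaling a coarse-grid correction is a familiar device in aggregation multigrid \cite{Braess}. Divergence of a rediscretized V-cycle at an aligned jump was recently proved by Wong \cite{Wong} for one-dimensional diffusion with a Richardson smoother. In our example, it is the incompressibility constraint that keeps the smoother from repairing the coarse-grid error.

Section \ref{sec:method} describes the method. Section \ref{sec:smoothing} treats the relaxation, and Section \ref{sec:cycles} proves the upper bounds for the cycles. The fields that show sharpness are constructed in Section \ref{sec:worst}. Section \ref{sec:con} concludes.

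\section{Discretization and relaxation}\label{sec:method}

We use an $n\times n$ periodic grid with $h=1/n$ and $n\ge4$. Pressures lie at cell centers and are taken modulo constants. Each edge $e$ carries the normal velocity $u_e$. The drag has a value $\sigma_K>0$ in each cell $K$, and $\sigma_e$ is the arithmetic mean over the two cells that share $e$. After multiplication by $h^2$, the MAC system has the matrix
\[
\mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad A=\epsilon^2(L+D_r),\qquad
L=\begin{bmatrix}&-1&\\-1&4&-1\\&-1&\end{bmatrix}.
\]
Here $L$ acts on each velocity component, $B$ is a multiple of the discrete divergence, and $D_r$ is diagonal with entries $r_e=h^2\sigma_e/\epsilon^2$. We write $(\cdot,\cdot)$ for the Euclidean inner product and set
\[
|u|_1^2=(Lu,u),\qquad \|u\|_\sigma^2=h^2\sum_e\sigma_eu_e^2 .
\]

A patch $\pi$ is a $2\times2$ block of unknowns of one velocity component, and $V_\pi$ is the restriction to $\pi$. The element-wise Vanka operator and the V-BSR step for $\mathcal K\boldsymbol x=\boldsymbol b$ are
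\begin{equation}\label{eq:VBSR}
C^{-1}=\frac14\sum_\pi V_\pi^T(V_\pi AV_\pi^T)^{-1}V_\pi,\qquad
\boldsymbol x\leftarrow\boldsymbol x+\omega\mathcal M^{-1}(\boldsymbol b-\mathcal K\boldsymbol x),\qquad
\mathcal M=\begin{pmatrix}C&B^T\\B&0\end{pmatrix}.
\end{equation}
Applying $\mathcal M^{-1}$ requires a solve with the Schur complement $BC^{-1}B^T$. Throughout, this solve is exact.

Let $Z=\ker B$. On $Z$ we use the forms $a(u,v)=(Au,v)$ and $c(u,v)=(Cu,v)$, and the energy norm
\[
\|u\|^2=a(u,u)=\epsilon^2|u|_1^2+\|u\|_\sigma^2 .
\]
Define the $a$-self-adjoint operator $S:Z\to Z$ by
\begin{equation}\label{eq:S}
c(u-Su,z)=\omega\,a(u,z)\qquad\text{for all }z\in Z.
\end{equation}
Every $u\in Z$ is the discrete curl of a stream function $\psi$ on the grid vertices, which is the sum of a periodic and a linear function. That is, $hu_e=\pm\delta_e\psi$, where $\delta_e\psi$ is the difference of $\psi$ along $e$. In particular,
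\begin{equation}\label{eq:cellwise}
\|u\|_\sigma^2=\frac12\sum_K\sigma_K\sum_{e\subset\partial K}(\delta_e\psi)^2 .
\end{equation}

The multigrid levels are $k=0,\dots,J$, with meshsizes $h_k=2^{J-k}h$.

\begin{definition}
The drag is \emph{aligned} if it is constant on each cell of level $0$. For aligned drag and $\beta,\gamma>0$, the \emph{$(\beta,\gamma)$-hierarchy} uses on level $k$ the MAC scheme with viscosity $\beta^{J-k}\epsilon^2$ and drag $\gamma^{J-k}\sigma$.
\end{definition}

The transfer operators are the standard ones used in \cite{He}. Pressure interpolation is piecewise constant. The six-point velocity interpolation $P$ is linear in the direction of each component and piecewise constant across it. In our scaling, restriction is the transpose of interpolation. On divergence-free fields, $P$ is bilinear interpolation of the stream function, so $PZ_{k-1}\subset Z_k$. We define $P^*:Z_k\to Z_{k-1}$ by $a_{k-1}(P^*u,v)=a_k(u,Pv)$ for all $v\in Z_{k-1}$.

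All cycles use $\omega=1$, an exact solve on level $0$, and $\nu\ge1$ relaxation steps both before and after the coarse-grid correction. The cycle index is $\tau=1$ for the V-cycle and $\tau=2$ for the W-cycle. The two-grid cycle is the case $J=1$.

\begin{proposition}\label{prop:reduction}
The spectral radius of the error operator of the cycle, acting on velocity and pressure, is $\|E_J\|$, where the $a_k$-self-adjoint operators $E_k:Z_k\to Z_k$ are given by
\begin{equation}\label{eq:E}
E_0=0,\qquad E_k=S_k^\nu\big(I-P(I-E_{k-1}^\tau)P^*\big)S_k^\nu .
\end{equation}
\end{proposition}

\begin{proof}
For $\omega=1$, a relaxation step maps the error $(u,p)$ to $\mathcal M^{-1}((C-A)u,0)$. The result does not depend on $p$, and its velocity lies in $Z$. Hence the nonzero eigenvalues of the cycle are those of its action on velocity errors in $Z$.

For such errors the constraint residual vanishes. Testing the first block row of \eqref{eq:VBSR} with $z\in Z$ removes the pressures and gives \eqref{eq:S}. The coarse problem also has a homogeneous constraint. Testing it with $v\in Z_{k-1}$, and using $Pv\in Z_k$, shows that its exact velocity is $P^*$ applied to the current velocity error. Induction on $k$ gives \eqref{eq:E}.
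\end{proof}

We will use \eqref{eq:E} in the following form. With $\bar u=S_k^\nu u$,
\begin{equation}\label{eq:energy}
a_k((I-E_k)u,u)=\|u\|^2-\|\bar u\|^2+a_{k-1}\big((I-E_{k-1}^\tau)P^*\bar u,P^*\bar u\big).
\end{equation}
Multiplying all the forms $a_k$ by one constant does not change $E_k$. When we discuss one level or two adjacent levels, we therefore normalize the viscosity of the finer level to one.

\section{Smoothing analysis}\label{sec:smoothing}

In this section the cell values $\sigma_K>0$ are arbitrary. The operator $C$ then has no symbol, but we can enclose $C-A$ between two operators that do. For a frequency $(\theta_1,\theta_2)$, put
\[
x=\sin^2\frac{\theta_1}2,\qquad y=\sin^2\frac{\theta_2}2,\qquad m=x+y\in[0,2],\qquad q=xy\le\frac{m^2}4 .
\]
Then $\widetilde L=4m$. Let $C_0^{-1}$ be the Vanka operator \eqref{eq:VBSR} for $A=L$. Its symbol is \cite{GH}
\[
\widetilde M_0=\frac{7+2\cos\theta_1+2\cos\theta_2+\cos\theta_1\cos\theta_2}{24}=\frac{6-3m+2q}{12}\in\Big[\frac16,\frac12\Big].
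\]
Consequently,
\begin{equation}\label{eq:s}
s:=1-\widetilde M_0\widetilde L=(1-m)^2-\frac23mq\ \ge\ \frac{(2-m)^3}{6}-\frac13\ \ge\ -\frac13 .
\end{equation}
It follows that
\begin{equation}\label{eq:C0}
C_0\ge\tfrac34L,\qquad C_0\ge2I .
\end{equation}

\begin{proposition}\label{prop:sandwich}
For every drag, the operator $G=C-A$ satisfies
\begin{equation}\label{eq:sandwich}
C_0-L\ \le\ G\ \le\ 2I-\tfrac12L .
\end{equation}
\end{proposition}

\begin{proof}
The standard formula for the inverse of an additive Schwarz operator \cite[Chapter 2]{TW} reads
\[
(Cu,u)=\min\Big\{4\sum_\pi(Au_\pi,u_\pi):\ \sum_\pi u_\pi=u,\ \ \operatorname{supp}u_\pi\subset\pi\Big\}.
\]
For any such decomposition, the same formula for $C_0$ gives $4\sum_\pi(Lu_\pi,u_\pi)\ge(C_0u,u)$. Each unknown lies in four patches, so the Cauchy-Schwarz inequality gives $4\sum_\pi(D_ru_\pi,u_\pi)\ge(D_ru,u)$. Thus $C\ge C_0+D_r$.

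For the upper bound, take $u_\pi=\frac14V_\pi^TV_\pi u$. Two neighboring unknowns share two patches. Hence $C$ is bounded by the matrix obtained from $A$ by halving its off-diagonal entries, which is $2I+\frac12L+D_r$.
\end{proof}

In particular $C\ge\frac34A$. For $\omega=1$ the spectrum of $S$ therefore lies in $[-\frac13,1)$, and $\|S\|\le1$.

\begin{definition}
Let $H\subset Z$ consist of the fields whose Fourier coefficients vanish for all frequencies in $(-\frac\pi2,\frac\pi2)^2$. The smoothing factor for the drag $\sigma$ is
\[
\mu(\omega,\sigma)=\max_{0\ne u\in H}\frac{|a(Su,u)|}{a(u,u)} .
\]
\end{definition}

Equivalently, $\mu$ is the spectral radius of one relaxation step followed by an ideal coarse-grid correction, namely the $a$-orthogonal projection onto $H$. This is in the spirit of compatible relaxation \cite{FV}. For constant drag it is the LFA smoothing factor, taken over the frequencies of the grid.

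\begin{theorem}\label{thm:smoothing}
Let $n$ be a multiple of four, $\omega>0$ and $r\ge0$. The supremum of $\mu(\omega,\sigma)$ over all positive drags with $h^2\sigma_K/\epsilon^2\ge r$ in every cell is
\begin{equation}\label{eq:mustar}
\mu^*(\omega,r)=\max\Big\{1-\omega\frac{2+r}{3+r},\ \omega\frac{8+r}{6+r}-1\Big\}.
\end{equation}
Its minimum over $\omega$ is $\dfrac{3r+12}{2r^2+19r+36}$, attained only at $\omega=\dfrac{2r^2+18r+36}{2r^2+19r+36}$.
\end{theorem}

\begin{proof}
By \eqref{eq:S},
\[
\frac{a(Su,u)}{a(u,u)}=1-\omega\lambda(u),\qquad \lambda(u)=\max_{0\ne z\in Z}\frac{a(u,z)^2}{a(u,u)\,c(z,z)} .
\]
Since $0\le L\le8I$ and $D_r\ge rI$, we have $C\ge\frac34L+D_r\ge\frac{6+r}{8+r}A$. Hence $\lambda(u)\le\frac{8+r}{6+r}$.

For $u\in H$ we have $(Lu,u)\ge2(u,u)$. Then \eqref{eq:sandwich} gives $(Gu,u)\le(u,u)\le a(u,u)/(2+r)$. Choosing $z=u$ yields $\lambda(u)\ge\frac{2+r}{3+r}$.

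For sharpness, first let $r>0$. The upper bound is attained for constant drag at the frequency $(\pi,\pi)$. For the lower bound, let $h^2\sigma_K/\epsilon^2$ equal $r$ in the even columns of cells and $r'\ge r$ in the odd columns. Let $u\in H$ be the vertical flow with velocity $\cos(\pi i/2)$ in column $i$. It vanishes in the odd columns, so $Au=(2+r)u$. The field $C^{-1}u$ is again a vertical flow that depends only on $i$, and so it lies in $Z$. On such flows each patch problem reduces to the matrix $\left(\begin{smallmatrix}3+r&-1\\-1&3+r'\end{smallmatrix}\right)$. Therefore
\[
\lambda(u)=(2+r)\frac{(C^{-1}u,u)}{(u,u)}=\frac{(2+r)(3+r')}{(3+r)(3+r')-1}\longrightarrow\frac{2+r}{3+r}\qquad(r'\to\infty).
\]
Letting $r\downarrow0$ in both examples covers $r=0$. The minimum over $\omega$ is found by equating the two terms in \eqref{eq:mustar}.
\end{proof}

\begin{remark}
For $r=0$, the best parameter is $\omega=1$, with $\mu^*=1/3$. The constant-coefficient optimum $\omega=24/25$ has smoothing factor at most $7/25$ for every constant drag, but its worst case is $9/25$. Also $\mu^*(1,r)=2/(6+r)$, so the value found in \cite{He} for $\omega=1$ remains valid for variable drag.
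\end{remark}

For the actual transfer operators we need a different estimate. Let $W$ act on each velocity component with the symbol
\[
\widetilde W=(1-x)(1-y)+2xy=1-m+3q .
\]
The essential feature of the next inequality is that $W$ does not involve the drag.

\begin{proposition}\label{prop:smoothing}
Let $\omega=1$. For every drag, every $\nu\ge1$ and all $u,z\in Z$,
\begin{equation}\label{eq:smoothing}
2a(S^\nu u,z)\le\|u\|^2-\|S^\nu u\|^2+(Wz,z).
\end{equation}
\end{proposition}

\begin{proof}
Since $\|S^{\nu-1}u\|\le\|u\|$, it suffices to take $\nu=1$. With $d=u-Su$, equation \eqref{eq:S} gives
\[
a(Su,z)=(Gd,z),\qquad \|u\|^2-\|Su\|^2=((A+2G)d,d).
\]
Put $v=d-z/2$. By \eqref{eq:sandwich} and $A\ge L$,
\begin{align*}
2(Gd,z)-((A+2G)d,d)&=\tfrac12(Gz,z)-2(Gv,v)-(Ad,d)\\
&\le((I-\tfrac14L)z,z)-2((C_0-L)v,v)-|v+z/2|_1^2 .
\end{align*}
The last line has constant coefficients, and we maximize it over $v$ one frequency at a time. The symbols of $C_0-L$ and $L$ are $s/\widetilde M_0$ and $(1-s)/\widetilde M_0$. The coefficient of $|\widehat v|^2$ is thus $-(1+s)/\widetilde M_0<0$, and the maximum is
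\[
\Big(1-m-\frac{2ms}{1+s}\Big)|\widehat z|^2 .
\]
It remains to show that $-2ms/(1+s)\le3q$. This is clear if $s\ge0$. If $s<0$, then \eqref{eq:s} bounds the left side by $-3ms=2m^2q-3m(1-m)^2$, so we need
\[
(2m^2-3)q\le3m(1-m)^2 .
\]
We may assume $2m^2>3$, and write $m=1+t$ with $0<t\le1$. Since $q\le m^2/4$, the claim follows from
\[
12t^2-m(2m^2-3)=1-3t+6t^2-2t^3\ge1-3t+4t^2>0.\qedhere
\]
\end{proof}

\section{Two-grid and W-cycle analysis}\label{sec:cycles}

Consider two adjacent levels, with divergence-free spaces $Z$ and $Z_c$. The drag is now constant on each coarse cell, and the coarse form is
\[
a_c(v,v)=\beta|v|_1^2+\gamma\|v\|_\sigma^2 ,
\]
where each norm is taken on the grid of its argument. Let $\Pi:Z\to Z_c$ restrict the stream function to the coarse vertices. This map preserves the flux through every coarse edge. It is used only in the analysis.

\subsection{Estimates for the transfer operators}

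\begin{proposition}\label{prop:local}
For $v\in Z_c$ and $u\in Z$,
\[
|Pv|_1^2\le2|v|_1^2,\qquad \|Pv\|_\sigma^2\le\|v\|_\sigma^2,\qquad \|\Pi u\|_\sigma^2\le2\|u\|_\sigma^2 .
\]
\end{proposition}

\begin{proof}
The quantity $|v|_1^2$ is the sum of squared differences between neighboring unknowns. A coarse difference in the direction of its component produces four fine differences of half the size, so this part of the sum is preserved. The nonzero fine differences across the component are the coarse ones and the averages of adjacent coarse ones, so that part is at most doubled.

For the other two inequalities, apply \eqref{eq:cellwise} on one coarse cell $K$. If $d_1$ and $d_2$ are the differences of the stream function along two opposite sides, this direction contributes $\sigma_K(d_1^2+d_2^2)/2$ to $\|v\|_\sigma^2$. Its contribution to $\|Pv\|_\sigma^2$ is $\sigma_K[(d_1^2+d_2^2)/4+(d_1+d_2)^2/8]$, which is no larger. Finally, the squared difference along a side of $K$ is at most twice the sum of the squared differences along its two halves.
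\end{proof}

The next estimate does not involve the drag, so Fourier analysis applies to it.

\begin{proposition}\label{prop:transfer}
For $u\in Z$ and $w=u-P\Pi u$,
\begin{equation}\label{eq:transfer}
|\Pi u|_1^2+2(Ww,w)\le|u|_1^2 .
\end{equation}
\end{proposition}

\begin{proof}
Adding a constant field to $u$ changes no term, so we may take $\psi$ periodic. The inequality decouples into groups of four harmonics $\alpha$, with $x_\alpha\in\{x,1-x\}$ and $y_\alpha\in\{y,1-y\}$. Put
\[
X=x(1-x),\quad Y=y(1-y),\quad T=X+Y,\quad \xi=1-2x,\quad \eta=1-2y .
\]
Then $X,Y\in[0,\frac14]$, $\xi^2=1-4X$ and $\eta^2=1-4Y$.

Let $\psi_\alpha$ be the amplitudes of $\psi$. The coarse stream function has the amplitude $z_0=\sum_\alpha\psi_\alpha$, and its bilinear interpolant has the amplitudes $(1-x_\alpha)(1-y_\alpha)z_0$. The coarse frequency has $m=4T$. After division by the common factor $16n^2/h^2$, inequality \eqref{eq:transfer} becomes $F\ge0$, where
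\[
F=\sum_\alpha m_\alpha^2|\psi_\alpha|^2-T^2|z_0|^2-\frac12\sum_\alpha m_\alpha\widetilde W_\alpha\big|\psi_\alpha-(1-x_\alpha)(1-y_\alpha)z_0\big|^2 .
\]
The coefficients are real, so it suffices to consider real amplitudes.

\emph{Step 1: the matrix of $F$.} With $p_x=(1-x,x)$, $p_y=(1-y,y)$ and $d=(1,-1)$, write
\[
(\psi_\alpha)=z_0\,p_x\otimes p_y+z_1\,d\otimes p_y+z_2\,p_x\otimes d+z_3\,d\otimes d .
\]
The first term is the interpolant, so the last sum in $F$ involves only $z_1,z_2,z_3$. The Gram matrices of $(p_x,d)$ for the weights $1$, $x_\alpha$ and $x_\alpha^2$ are
\[
\begin{pmatrix}1-2X&\xi\\\xi&2\end{pmatrix},\qquad
\begin{pmatrix}X&0\\0&1\end{pmatrix},\qquad
\begin{pmatrix}2X^2&-X\xi\\-X\xi&1-2X\end{pmatrix}.
\]
We insert these, and their counterparts in $y$, into
\[
m^2=x^2+2xy+y^2,\qquad m\widetilde W=x(1-x)(1-y)+(1-x)y(1-y)+2x^2y+2xy^2 .
\]
This gives $F=\sum_{i,j}F_{ij}z_iz_j$, with the symmetric entries
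\begin{align*}
F_{00}&=X^2\eta^2+Y^2\xi^2, & F_{33}&=4-3T,\\
F_{01}&=-\xi(X-2YT), & F_{02}&=-\eta(Y-2XT),\\
F_{03}&=-\xi\eta T, & F_{12}&=-\tfrac32\xi\eta T,\\
F_{11}&=1-3X-\tfrac32Y+9XY+3Y^2, & F_{22}&=1-3Y-\tfrac32X+9XY+3X^2,\\
F_{13}&=\eta(1-3X-\tfrac32Y), & F_{23}&=\xi(1-3Y-\tfrac32X).
\end{align*}

\emph{Step 2: elimination of $z_0$.} Put $y_1=\eta z_1$, $y_2=\xi z_2$, and
\begin{align*}
U_1&=X\eta z_0-\xi\eta z_1-2(Y-X)z_2-\xi z_3, & b_1&=X\xi^2+Y(\tfrac52+X-Y),\\
U_2&=Y\xi z_0-2(X-Y)z_1-\xi\eta z_2-\eta z_3, & b_2&=Y\eta^2+X(\tfrac52+Y-X).
\end{align*}
Comparing coefficients shows that
\begin{equation}\label{eq:squares}
\begin{split}
F={}&U_1^2+U_2^2+b_1z_1^2+b_2z_2^2-3Ty_1y_2\\
&+(Y-2X)y_1z_3+(X-2Y)y_2z_3+(2+T)z_3^2 .
\end{split}
\end{equation}
The combination
\[
U_3:=X\eta U_2-Y\xi U_1=(Y-2XT)y_1-(X-2YT)y_2+(Y-X)z_3
\]
does not contain $z_0$. With $t=y_1-y_2$, expanding $(U_1-Y\xi t)^2+(U_2+X\eta t)^2\ge0$ gives $U_1^2+U_2^2\ge-2tU_3-F_{00}t^2$. We substitute this into \eqref{eq:squares} and obtain
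\begin{equation}\label{eq:reduced}
\begin{split}
F\ge{}&b_1z_1^2+b_2z_2^2+(4XT-2Y-F_{00})y_1^2+(4YT-2X-F_{00})y_2^2\\
&-(T+4T^2-2F_{00})y_1y_2-Yy_1z_3-Xy_2z_3+(2+T)z_3^2 .
\end{split}
\end{equation}

\emph{Step 3: the remaining form.} The three terms with $z_3$ add up to at least $-\frac14(Y^2y_1^2+X^2y_2^2)$. Since $b_1\ge\frac94Y$ and $z_1^2\ge(1+4Y)y_1^2$, we have $b_1z_1^2\ge(b_1+9Y^2)y_1^2$. Using $F_{00}\le X^2+Y^2$, the total coefficient of $y_1^2$ is then
\[
X+\tfrac12Y+5XY+\tfrac{31}4Y^2-F_{00}\ \ge\ X(1-X)+Y(\tfrac12+6Y)+5XY .
\]
The same bound holds for $y_2^2$ with $X$ and $Y$ exchanged. For the mixed term, $T\le\frac12$ and $2XY\le X^2+Y^2$ give
\[
0\le T+4T^2-2F_{00}=T+2X^2+2Y^2+8XY(1+T)\le X(1+3X)+Y(1+3Y)+10XY .
\]
Hence \eqref{eq:reduced} implies
\begin{align*}
F\ge{}&X\big[(1-X)y_1^2-(1+3X)|y_1y_2|+(\tfrac12+6X)y_2^2\big]\\
&+Y\big[(1-Y)y_2^2-(1+3Y)|y_1y_2|+(\tfrac12+6Y)y_1^2\big]+5XY(|y_1|-|y_2|)^2 .
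\end{align*}
Both brackets are nonnegative, because
\[
4(1-X)(\tfrac12+6X)-(1+3X)^2=1+16X-33X^2>0\qquad\text{for }0\le X\le\tfrac14.\qedhere
\]
\end{proof}

\subsection{Convergence of the cycles}

\begin{theorem}\label{thm:upper}
Let the drag be aligned and $(\beta,\gamma)=(\frac32,\frac34)$. For every $\epsilon$, $h$ and $\nu\ge1$, the two-grid cycle satisfies $\|E_1\|\le\frac13$, and the W-cycle satisfies $\|E_J\|\le\frac12$ for every $J$.
\end{theorem}

\begin{proof}
Let $\bar u=S^\nu u$ and $w=\bar u-P\Pi\bar u$. For the two-grid cycle,
\[
a(E_1u,u)=\|\bar u\|^2-a_c(P^*\bar u,P^*\bar u),\qquad
a_c(P^*\bar u,P^*\bar u)=\max_{v\in Z_c}\{2a(\bar u,Pv)-a_c(v,v)\}.
\]
Choose $v=\frac23\Pi\bar u$, and then apply \eqref{eq:smoothing} with $z=2w$:
\begin{align*}
a(E_1u,u)&\le-\tfrac13\|\bar u\|^2+\tfrac43a(\bar u,w)+\tfrac23|\Pi\bar u|_1^2+\tfrac13\|\Pi\bar u\|_\sigma^2\\
&\le\tfrac13\|u\|^2+\tfrac23\Big(|\Pi\bar u|_1^2+2(Ww,w)+\tfrac12\|\Pi\bar u\|_\sigma^2-\|\bar u\|^2\Big).
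\end{align*}
By Propositions \ref{prop:local} and \ref{prop:transfer}, the expression in parentheses is not positive. Thus $E_1\le\frac13I$. Proposition \ref{prop:local} also gives $\|Pv\|^2\le\frac43a_c(v,v)$. Hence $a_c(P^*\bar u,P^*\bar u)\le\frac43\|\bar u\|^2$, and $E_1\ge-\frac13I$.

For the W-cycle we use the usual recursion; compare \cite{BPX,Notay}. The two-grid bounds hold for every pair of adjacent levels. Suppose that $\|E_{k-1}\|\le\frac12$, so that $\frac34I\le I-E_{k-1}^2\le I$. Since $\|u\|^2-\|\bar u\|^2\ge0$, the right side of \eqref{eq:energy} lies between $\frac34$ times its two-grid value and that value itself. Therefore $\frac34\cdot\frac23I\le I-E_k\le\frac43I$, which gives $\|E_k\|\le\frac12$.
\end{proof}

\begin{remark}
The coarse momentum operator is $\frac32(-\epsilon^2\Delta+\frac12\sigma)$. In an existing code, one therefore lets $h^2\sigma/\epsilon^2$ double at each coarsening instead of quadrupling, and multiplies the coarse-grid correction by $2/3$. No stencil grows.
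\end{remark}

\begin{remark}\label{rem:noslip}
Theorem \ref{thm:upper} also holds on the square with no-slip walls, if the boundary patches are defined by reflection as follows. Reflect the square and its drag to a torus of twice the side. Consider the fields that vanish on the wall edges, with normal component even and tangential component odd across each wall. On this subspace, $a$ is four times the no-slip MAC form. Use the patches of the torus, with the wall edges deleted. The resulting Vanka operator preserves the subspace. The bounds \eqref{eq:sandwich} remain true there, because deleting unknowns only restricts the decompositions in their proof, and $u_\pi=\frac14V_\pi^TV_\pi u$ is still admissible. The maps $P$ and $\Pi$ respect the subspace as well, so the proofs apply unchanged.
\end{remark}

\section{Worst-case permeability fields}\label{sec:worst}

The bad fields consist of large open regions that communicate through a small resistive passage. To change the flux through the passage, a divergence-free correction must move fluid far into the open regions, and the relaxation hardly does so. The cycle then corrects this flux according to the resistance of the passage on the coarsest grid. We first make this precise.

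For a linear functional $\Phi$ on $Z_J$, let $\Phi_k=\Phi\circ P^{J-k}$ on $Z_k$, and define the dual norms
\[
\alpha_k=\max_{0\ne z\in Z_k}\frac{|\Phi_k(z)|}{a_k(z,z)^{1/2}},\qquad
\delta_k=\max_{0\ne z\in Z_k}\frac{|\Phi_k(z)|}{c_k(z,z)^{1/2}} .
\]

\begin{proposition}\label{prop:slow}
Let the drag be aligned and $\Phi\ne0$. Define $u\in Z_J$ by $a_J(u,\cdot)=\Phi$. Then the V-cycle satisfies
\[
\frac{a_J(E_Ju,u)}{a_J(u,u)}=1-\frac{(\alpha_0+\zeta)^2}{\alpha_J^2},\qquad |\zeta|\le K\sum_{k=1}^J\delta_k ,
\]
where $K$ depends only on $J$, $\nu$, $\beta$ and $\gamma$.
\end{proposition}

\begin{proof}
Proposition \ref{prop:local} gives $\|P^*\|^2\le\max\{2/\beta,1/\gamma\}$. By \eqref{eq:energy} and induction, $N_k(z)=a_k((I-E_k)z,z)^{1/2}$ is a seminorm with $N_k(z)\le K\|z\|$.

Define $u_k$ by $a_k(u_k,\cdot)=\Phi_k$. Then $\|u_k\|=\alpha_k$ and $P^*u_k=u_{k-1}$. By \eqref{eq:S}, the field $u_k-S_ku_k$ represents $\Phi_k$ in the form $c_k$. Hence
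\[
a_k((I-S_k)u_k,u_k)=\delta_k^2,\qquad \|u_k-S_ku_k\|^2\le\tfrac43\delta_k^2 .
\]
Since $\|S_k\|\le1$ and $1-t^{2\nu}\le2\nu(1-t)$ for real $t$, it follows that
\[
0\le\|u_k\|^2-\|S_k^\nu u_k\|^2\le2\nu\delta_k^2,\qquad \|u_k-S_k^\nu u_k\|\le2\nu\delta_k .
\]
Now \eqref{eq:energy} and the triangle inequality give $|N_k(u_k)-N_{k-1}(u_{k-1})|\le K\delta_k$, with a larger $K$. Sum over $k$ and use $N_0(u_0)=\alpha_0$.
\end{proof}

The two constructions below share the following conventions. Only the numbers $h^2\sigma/\epsilon^2$ matter, so we take $\epsilon=1$ and rescale lengths to $h_0=1$. Given a large integer $b$, the torus has side $14b$. We fix a smooth function $\chi$ that equals one on the disc of radius $3b$ about the origin, vanishes outside the disc of radius $6b$, and has $j$-th derivatives of size $O(b^{-j})$.

Certain cells of level $0$, called \emph{walls}, have drag $\Lambda$. Unless stated otherwise, the remaining cells have drag $1/\Lambda$. We always let $\Lambda\to\infty$ first, on a fixed grid. In this limit, fields of bounded energy converge along subsequences to fields that vanish on all edges of the wall cells. To bound $\limsup\alpha_k$ or $\limsup\delta_k$ from above, it therefore suffices to consider stream functions that are constant on each connected wall.

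We will also use a capacity estimate. Suppose that two walls are joined by edge-disjoint grid paths $\Gamma_j$ of length at most $5j$, for $1\le j<b$. If $\psi$ differs by $t$ between the two walls, the Cauchy-Schwarz inequality on each path gives, on level $k$,
\[
\sum_e(\delta_e\psi)^2\ge t^2\sum_{j=1}^{b-1}\frac1{5j\,2^k}\ge\frac{t^2\log b}{5\cdot2^k}.
\]
By \eqref{eq:C0} and \eqref{eq:sandwich}, $c_k(z,z)\ge2\beta^{J-k}(z,z)$. Thus the field $z$ with stream function $\psi$ satisfies
\begin{equation}\label{eq:capacity}
t^2\le\frac{K}{\log b}\,c_k(z,z),
\end{equation}
with $K$ depending only on $J$ and $\beta$.

\subsection{A slit}

\begin{theorem}\label{thm:slit}
Fix $J\ge1$, $\nu\ge1$ and $\beta,\gamma>0$, and put $N=2^J$. Over all grids and all aligned drags, the smallest eigenvalue of the V-cycle satisfies
\begin{equation}\label{eq:slit}
\inf\lambda_{\min}(E_J)\le1-\frac{6N^2}{\beta^J(N+1)(N+2)} .
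\end{equation}
In particular, with plain rediscretization $(\beta=\gamma=1)$, for every $J\ge2$ and every $\nu$ there is an aligned drag for which the V$(\nu,\nu)$-cycle has spectral radius larger than two.
\end{theorem}

\begin{proof}
For an integer $1\le\ell<b$, take the walls $[0,\ell]\times[1,b]$ and $[0,\ell]\times[1-b,0]$. They enclose the slit $[0,\ell]\times[0,1]$. Let $\Phi=\psi(0,1)-\psi(0,0)$ be the flux through it. Interpolation preserves the values at coarse vertices, so every $\Phi_k$ is given by the same formula.

The paths through $(0,1+j)$, $(-j,1+j)$, $(-j,-j)$ and $(0,-j)$ join the two walls and have length $4j+1$. By \eqref{eq:capacity}, $\limsup_\Lambda\delta_k^2\le K/\log b$.

On level $J$, consider a field that vanishes on the walls. On each of the $\ell N+1$ vertical grid lines that cross the slit, its horizontal velocities $u_1,\dots,u_N$ have the sum $N\Phi$, and their outer neighbors are $u_0=u_{N+1}=0$. For a given sum, the viscous energy is minimized by the profile proportional to $j(N+1-j)$, which gives
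\[
\sum_{j=0}^N(u_{j+1}-u_j)^2\ge\frac{12(N\Phi)^2}{N(N+1)(N+2)} .
\]
Summing over the lines, we find
\[
\limsup_{\Lambda\to\infty}\alpha_J^2\le\frac{(N+1)(N+2)}{12N^2\ell}.
\]

On level $0$ we use a test function. Fix a function $\phi(t_1,t_2)$ that is smooth away from the origin, homogeneous of degree zero, and equal to $\frac12\operatorname{sign}t_2$ for $|t_1|\le|t_2|$. At the vertices, set
\[
\psi(x_1,x_2)=\chi(x_1,x_2)\,\phi\big(\operatorname{dist}(x_1,[0,\ell]),\,x_2-\tfrac12\big).
\]
The corresponding field $v$ vanishes on the walls and has $\Phi_0(v)=1$. Each vertical grid line across the slit contributes $2$ to $|v|_1^2$. All other second differences of $\psi$ are $O((1+\varrho)^{-2})$, where $\varrho$ is the distance to the nearer end of the slit. Their squares are summable, so $|v|_1^2\le2\ell+K_0$ with $K_0$ independent of $\ell$ and $b$. Hence
\[
\liminf_{\Lambda\to\infty}\alpha_0^2\ge\frac1{\beta^J(2\ell+K_0)} .
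\]

Apply Proposition \ref{prop:slow}, and let $\Lambda$, $b$ and $\ell$ tend to infinity in this order. This proves \eqref{eq:slit}. For $\beta=1$ and $N\ge4$, its right side is at most $-11/5$.
\end{proof}

\subsection{A junction}

In the slit, plain rediscretization underestimates the viscous resistance. The next field makes it overestimate the Darcy resistance.

\begin{proposition}\label{prop:junction}
Fix $\nu\ge1$ and $\beta,\gamma>0$. Over all grids and all aligned drags, the two-grid cycle satisfies $\sup\lambda_{\max}(E_1)\ge1-1/(2\gamma)$.
\end{proposition}

\begin{proof}
Place the centers of the coarse cells at the integer points. Give the cell at the origin the drag $\sigma_*$, and let the cells centered at $(\pm j,\pm j)$, $1\le j\le b$, be walls. These form four diagonal chains, each attached to a corner of the central cell. Consecutive cells of a chain share a vertex, so a field that vanishes on the walls has a constant stream function on each chain. Put
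\[
\Phi=\psi(\tfrac12,\tfrac12)-\psi(-\tfrac12,\tfrac12)+\psi(-\tfrac12,-\tfrac12)-\psi(\tfrac12,-\tfrac12).
\]
The two upper chains are joined by horizontal paths of length $2j-1$ at the heights $j-\frac12$, and the two lower chains by their mirror images. By \eqref{eq:capacity}, $\limsup_\Lambda\delta_1^2\le4K/\log b$.

On the coarse grid, the differences along the four sides of the central cell, taken with suitable signs, add up to $2\Phi$. Their squares thus add up to at least $\Phi^2$, and \eqref{eq:cellwise} gives
\[
\alpha_0^2\le\frac2{\gamma\sigma_*}.
\]

On the fine grid, take $\psi=\chi\phi$. Here $\phi$ is smooth away from the origin, homogeneous of degree zero, zero on the axes, and equal to $\operatorname{sign}(x_1x_2)$ for $\frac13\le|x_1/x_2|\le3$. This $\psi$ is constant on each chain. It equals $\pm1$ at the corners of the central cell and vanishes at the other five fine vertices of that cell. Thus $\Phi=4$, and the central cell contributes $4\sigma_*$ to \eqref{eq:cellwise}. As in the proof of Theorem \ref{thm:slit}, the viscous energy is bounded by a constant $K_0$ independent of $b$. Hence
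\[
\liminf_{\Lambda\to\infty}\alpha_1^2\ge\frac{16}{4\sigma_*+K_0}.
\]
Apply Proposition \ref{prop:slow}, and let $\Lambda$, $b$ and $\sigma_*$ tend to infinity in this order.
\end{proof}

\subsection{The exact two-grid factor}

\begin{theorem}\label{thm:exact}
Fix $\nu\ge1$ and $\beta,\gamma>0$. The supremum of the two-grid convergence factor $\|E_1\|$ over all grids and all aligned drags is the number $\rho^*(\beta,\gamma)$ in \eqref{eq:main}. It is at least $\frac13$, with equality only for $(\beta,\gamma)=(\frac32,\frac34)$.
\end{theorem}

\begin{proof}
The larger of the first two terms in \eqref{eq:main} is at least $\frac13$, with equality only for $\beta=\frac32$. The larger of the last two is at least $\frac13$, with equality only for $\gamma=\frac34$. This proves the second assertion.

For the upper bound, put $t=\max\{1,2\beta/3,4\gamma/3\}$. Then $a_c$ is at most $t$ times the coarse form of Theorem \ref{thm:upper}. Since
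\[
a_c(P^*\bar u,P^*\bar u)=\max_{0\ne v\in Z_c}\frac{a(\bar u,Pv)^2}{a_c(v,v)},
\]
identity \eqref{eq:energy} and Theorem \ref{thm:upper} give $I-E_1\ge\frac2{3t}I$. Together with Proposition \ref{prop:local}, this yields
\[
-\max\Big\{0,\frac2\beta-1,\frac1\gamma-1\Big\}I\ \le\ E_1\ \le\ \max\Big\{\frac13,1-\frac1\beta,1-\frac1{2\gamma}\Big\}I .
\]
Thus $\|E_1\|\le\rho^*(\beta,\gamma)$.

For the lower bound, Theorem \ref{thm:slit} with $J=1$ supplies the term $2/\beta-1$, and Proposition \ref{prop:junction} supplies $1-1/(2\gamma)$. For the other two terms, take a constant drag $r_e=r$ and a vertical flow $u$ of frequency $(\theta,0)$, where $\theta=0$ or $\theta=2\pi/n$ with $n>4$. It is an eigenvector of $S$, and its eigenvalue $s_r(\theta)$ tends to one as $r,\theta\to0$. With $x=\sin^2(\theta/2)$, the symbols of the two grids give
\[
\frac{a(E_1u,u)}{a(u,u)}=s_r(\theta)^{2\nu}\Big(1-\frac{(1-x)(4x+r)}{4\beta x(1-x)+\gamma r}\Big).
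\]
For $\theta=0$ and $r\to0$, this tends to $1-1/\gamma$. For $\theta=2\pi/n$, letting $r\to0$ and then $n\to\infty$ gives $1-1/\beta$.
\end{proof}

\section{Conclusions}\label{sec:con}

We determined how V-BSR with exact Schur complement solves behaves for the worst permeability field on periodic MAC grids in two dimensions. Without damping, the relaxation keeps the smoothing factor $1/3$ for every cellwise constant field. The weak point of the multigrid method is the rediscretized coarse operator, which can misjudge the resistance of a narrow passage by a factor of two in either direction. No fixed number of smoothing steps compensates for this. For jumps aligned with the coarsest grid, the multipliers $3/2$ for the viscosity and $3/4$ for the drag balance these errors. They give the worst-case two-grid factor $1/3$ and a W-cycle factor of at most $1/2$.

These are worst-case statements, and we report no numerical experiments. The extremal fields need very large grids, and for constant drag plain rediscretization can be faster than the rescaled method. Our proofs do not cover jumps that the coarsest grid fails to resolve. Nor do they cover the cheaper variant in \cite{He} that replaces the Schur complement solve by a few Jacobi sweeps. Whether a fixed number of such sweeps can preserve a contrast-independent rate remains open.

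\end{document}
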